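# Monte Carlo computation of PageRank: sharp error bounds and the leading constant of the query cost

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank can be estimated by starting $m$ random walks from each of the $n$ pages of a Web graph and counting visits. Avrachenkov, Litvak, Nemirovsky and Osipova showed, in a normal approximation, that normalizing the counts adds a relative error $O(1/((1-c)\sqrt{nm}))$, where $c$ is the damping factor. We prove a non-asymptotic bound of order $1/\sqrt{(1-c)nm}$ and find the worst-case variance constant exactly. We also show that $O(\varepsilon^{-2}\ln(n/\beta))$ walks per page give relative error $\varepsilon\le1$ on all pages with probability $1-\beta$, whatever the value of $c$.

We then determine the cost of this task, including the leading constant. In the worst case,
$$(1+o(1))\,\frac{c\,n\ln(n/\beta)}{2(1-c)\varepsilon^2}$$
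link queries are necessary and sufficient, provided that $\varepsilon\to0$, $c$ stays away from $0$, $\beta$ stays away from $1$, and this number is $o(n^2)$. The upper bound comes from a randomized push algorithm. The lower bound holds for all adaptive randomized algorithms. Under a similar restriction, we also find the leading constant when only the pages above a given PageRank threshold are wanted.

## 1 Introduction

A search engine has to decide which of many relevant pages to show first, and PageRank [7] is a classical way to make this decision. Consider a directed graph on $n$ pages, with loops allowed and without parallel links. Let $d_i$ be the number of links leaving page $i$, and call $i$ dangling if $d_i=0$. Put $Q_{ij}=1/d_i$ if $i$ links to $j$, and $Q_{ij}=0$ otherwise. Let $P$ be obtained from $Q$ by replacing each zero row with the uniform distribution. For a damping factor $c\in(0,1)$, the PageRank is the probability row vector $\pi$ satisfying
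$$\pi=c\,\pi P+\frac{1-c}{n}\mathbf 1^T .$$

Avrachenkov, Litvak, Nemirovsky and Osipova [3] proposed to start $m$ walks from every page, to stop them at dangling pages, and to estimate $\pi_j$ by the share of all visits that page $j$ receives. Their main theorem says that if the visit count of $j$ has relative error at most $\varepsilon$, then with probability $1-\beta$ the estimate of $\pi_j$ has relative error at most
$$\varepsilon+\frac{C(\beta)(1+\varepsilon)}{\sqrt{nm}},\qquad C(\beta)\approx\kappa_\beta\sqrt{\nu(1+c^3)}\,\frac{c}{1-c}.\tag{1}$$
Here $\nu$ is the proportion of non-dangling pages and $\kappa_\beta$ is the $(1-\beta/2)$-quantile of the standard normal law. From this they estimate the number of iterations needed, and conclude that one iteration serves for important pages.

Later work gave exponential tail bounds for visit counts [4, 9, 13]. In the form stated in [11, Proposition 1], $\lceil 9\ln n/((1-c)\varepsilon^2)\rceil$ walks per page give relative error $\varepsilon$ on all pages with high probability. This costs $O(n\ln n/((1-c)^2\varepsilon^2))$ steps, the best bound known to us that does not involve the number of links. Methods that read the entire graph can be faster on sparse graphs [18].

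Optimality has been studied up to constant or logarithmic factors. Borgs et al. [6] treat the search for pages with PageRank above a threshold $\delta$. The work closest to ours is that of Jiang et al. [12] on personalized PageRank. With $c,\varepsilon,\beta$ fixed, they show that $\Theta(\delta^{-1}\ln(1/\delta))$ queries are needed on graphs with sufficiently many links. Yang et al. [19] find the optimal orders for absolute $\ell_p$ errors with $c$ fixed. Cui, Wei and Yang [8] obtain bounds that depend on $c$ for a single pair of nodes in an undirected graph. We know of no earlier result that identifies the leading constant.

The paper proceeds as follows. Section 2 recalls two Monte Carlo algorithms and introduces a third. Section 3 contains the results. Theorems 1 and 2 replace (1) by bounds with the optimal dependence on $1-c$, and remove a factor $1/(1-c)$ from the number of walks quoted above. Theorem 3, our main result, gives the asymptotically exact number of link queries needed by the best algorithm, for small $\varepsilon$ and in the parameter range (6). Section 4 gives numerical values and Section 5 concludes. All proofs are collected in the Appendix.

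## 2 Monte Carlo algorithms

Write $a=1/(1-c)$ and $W=(w_{ij})=(I-cQ)^{-1}$. Consider the walk that stops at a dangling page, and at any other page follows a uniformly chosen link with probability $c$ and stops otherwise. Its mean number of visits to $j$, starting from $i$, is $w_{ij}$. Put $w_j=\sum_i w_{ij}$ and $w=(w_1,\dots,w_n)$. As in [3],
$$w=\mathbf 1^T+c\,wQ,\qquad \pi_j=\gamma w_j,\qquad \gamma^{-1}=\sum_j w_j .\tag{2}$$
Let $q_j$ be the probability that the walk started at $j$ returns to $j$. The Markov property gives
$$w_j\ge1,\qquad \sum_j w_{ij}\le a,\qquad w_{ij}\le w_{jj}=\frac1{1-q_j}\le a,\qquad n\le\gamma^{-1}\le an .$$
If one walk starts from each page, the mean number of walks that reach $j$ is
$$h_j=w_j/w_{jj}\ge\max\{1,\;w_j/a\}.\tag{3}$$

The first two algorithms are taken from [3], where the second is credited to earlier work.

**Algorithm 1 (MC complete path).** *Run the above walk $m$ times from each page, independently. Let $\bar W_j$ be the total number of visits to $j$ divided by $m$, and let $\bar W=\sum_j\bar W_j$. Output $\bar\pi_j=\bar W_j/\bar W$.*

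**Algorithm 2 (MC end-point).** *Run $N$ independent walks from uniformly chosen pages. Each walk moves according to $P$ and stops with probability $1-c$ before each move. Output the empirical distribution of the end-points.*

Each end-point in Algorithm 2 has distribution $\pi$.

Algorithm 1 contains two kinds of avoidable randomness. It tosses a coin to decide when to stop, and it keeps sampling short lists of links that could be read once. Our third algorithm removes both. Fix an integer $D\ge1$, and call a page *light* if $d_i\le D$ and *heavy* otherwise.

**Algorithm 3 (MC push).** *Read and store the links of all light pages. Start with row vectors $x=r=0$. An iteration adds $1$ to every $r_i$ and then performs pushes until every $r_i<1$. A push takes a page $i$ with $r_i\ge1$, say the first in a queue, and moves one unit from $r_i$ to $x_i$. Then:*

- *if $i$ is light, it adds $c/d_i$ to $r_y$ for every link $i\to y$;*
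- *if $i$ is heavy, it draws one link $i\to y$ uniformly at random and adds $c$ to $r_y$.*

*Stop after $T$ pushes in total, and output $x/T$.*

A push lowers $\sum_i r_i$ by at least $1-c$, so $m$ iterations contain at most $amn$ pushes. Each complete iteration contains at least $n$ pushes. Hence the algorithm reads at most $T+Dn$ links and takes $O(D(T+n))$ operations.

The push operation and its invariant are well known [1, 2], and randomized pushes have been used before, for example in [16]. What we add is this particular rule and a sharp variance bound for it (Lemma 2).

## 3 Convergence analysis

We begin with Algorithm 1. The first theorem involves no normal approximation.

**Theorem 1.** *Consider any graph, any $c,\beta\in(0,1)$ and any $m\ge1$. Put*
$$\rho=\sqrt{\frac{\ln(2/\beta)}{(1-c)nm}},\qquad \rho_j=2\sqrt{\frac{\ln(2/\beta)}{m\,h_j}} .$$

*(a) If $\rho<1$, then with probability at least $1-\beta$ the following implication holds for all $j$ and all $\varepsilon\ge0$ simultaneously:*
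$$|\bar W_j-w_j|\le\varepsilon w_j\quad\Longrightarrow\quad|\bar\pi_j-\pi_j|\le\Big(\varepsilon+\frac{(1+\varepsilon)\rho}{1-\rho}\Big)\pi_j .$$

*(b) If $\rho_j<1$, then $1-\rho_j\le\bar W_j/w_j\le(1-\rho_j)^{-1}$ with probability at least $1-\beta$.*

*(c) If $\varepsilon>0$ and $m\ge16(1+\varepsilon)^2\varepsilon^{-2}\ln(2n/\beta)$, then with probability at least $1-\beta$ every page satisfies $|\bar\pi_j-\pi_j|\le\varepsilon\pi_j$.*

Part (a) replaces the factor $1/(1-c)$ in (1) by its square root. To condition on an event of probability $p$, as the statement in [3] does, apply (a) with $\beta p$ in place of $\beta$. Part (c) shows that the number of iterations need not grow as $c\to1$, even if the graph has many short cycles.

The next theorem finds the best constant for each $c$ and $\nu$. Define
$$\sigma^2(c,\nu)=\max_{c\le y\le ca}\frac{\nu\,[\,2a(y-c)+y-y^2\,]}{(1+\nu y)^2}.$$

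**Theorem 2.** *For every graph with a proportion $\nu$ of non-dangling pages,*
$$nm\operatorname{Var}(\gamma\bar W)\le\sigma^2(c,\nu)\le\min\Big\{\frac{\nu c}{(1-c)^2},\ \frac1{2(1-c)}\Big\}.$$
*For fixed $c,\nu\in(0,1)$ and $m$, there are graphs with $n\to\infty$ and non-dangling proportion tending to $\nu$, and pages $j$ in them, such that $\bar W_j=w_j$ surely and $\sqrt{nm}\,(\bar\pi_j/\pi_j-1)$ converges in law to $N(0,\sigma^2(c,\nu))$. For fixed $\nu\in(0,1)$,*
$$\sigma^2(c,\nu)\sim\frac1{2(1+\nu)(1-c)}\qquad(c\to1).$$

Thus the correct value of $C(\beta)$ in the normal approximation (1) is $\kappa_\beta\sigma(c,\nu)$, and the order of $\rho$ in $1-c$, $n$ and $m$ cannot be improved. For small $c$, the value displayed in (1) is too small: the variance bound derived in [3] gives $\sqrt c$ in place of the last numerator $c$. By Theorem 2, our constant is always smaller than this corrected value.

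We now ask how much work any algorithm must do. An algorithm is given $n$, $c$ and all in- and out-degrees. A *link query* returns a specified entry of the list of outgoing or incoming links of a specified page, or tells whether a specified link exists. The lists may be ordered arbitrarily.

Let $\mathcal T(n,c,\varepsilon,\beta,\delta)$ be the least $T$ for which some adaptive randomized algorithm, never making more than $T$ link queries, outputs on every $n$-page graph a vector $\hat\pi$ with
$$\mathbb P\big(|\hat\pi_j-\pi_j|\le\varepsilon\pi_j\ \text{ for all } j \text{ with }\pi_j\ge\delta\big)\ge1-\beta .\tag{4}$$
The choice $\delta=0$ asks for all pages. Put
$$H=\max\{2,n\delta\},\qquad \Lambda=\ln\frac{n}{H\beta},\qquad T^*=\frac{2c}{1-c}\cdot\frac{H-1}{H^2}\cdot\frac{n\Lambda}{\varepsilon^2}.\tag{5}$$

**Theorem 3.** *For all $c_0,\beta_0,\xi\in(0,1)$ there is $\varepsilon_0>0$ such that, whenever*
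$$c_0\le c<1,\quad 0<\beta\le\beta_0,\quad 0<\varepsilon\le\varepsilon_0,\quad H\ln(n/\beta)\le\varepsilon_0(1-c)\varepsilon^2n,\tag{6}$$
*we have*
$$(1-\xi)\,T^*\le\mathcal T(n,c,\varepsilon,\beta,\delta)\le(1+\xi)\,T^* .$$
*The upper bound is attained by Algorithm 3 when $H$ is at most a constant depending on $\xi$, in particular when $H=2$, and by Algorithm 2 otherwise. Both use only outgoing links and take $O_{\xi,c_0}(T^*)$ operations. For $\delta=0$, the lower bound also holds for graphs without loops.*

We note three consequences, all within the range (6).

First, the cost of estimating all pages is
$$(1+o(1))\,\frac{c\,n\ln(n/\beta)}{2(1-c)\varepsilon^2}.$$
In this case the last condition in (6) says that the cost is a small fraction of $n^2$. Some such condition is necessary, because $n^2$ queries reveal the graph. The bound concerns the worst case, and the hard graphs have many more than $T^*$ links.

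Second, $T^*$ is constant for $0\le\delta\le2/n$. To first order, estimating only the pages with at least twice the average PageRank costs as much as estimating every page, including those with PageRank as low as $(1-c)/n$.

Third, the theorem tells when the work of one iteration is enough. On a graph without dangling pages, one iteration of Algorithm 1 follows $cn/(1-c)$ links on average. By (5), the threshold at which this budget becomes sufficient for (4) is
$$n\delta=(2+o(1))\,\varepsilon^{-2}\ln\frac1{\delta\beta}.$$
Below this threshold no algorithm achieves (4) with that budget, even if it uses incoming links.

## 4 Numerical examples

The table evaluates the additional relative error due to normalization, without the common factor $1+\varepsilon$. We take $n=50000$, the size of the data set in [3], together with $m=1$, $\beta=0.05$ and $\nu=1/2$. The entries are values of the formulas and do not come from simulation.

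| $c$ | Approximation (1) | Sharp normal value $\kappa_\beta\sigma/\sqrt n$ | Guaranteed bound $\rho/(1-\rho)$ |
|---|---|---|---|
| 0.50 | 0.0066 | 0.0058 | 0.012 |
| 0.85 | 0.045 | 0.012 | 0.023 |
| 0.99 | 0.86 | 0.050 | 0.094 |

At the customary value $c=0.85$, the guaranteed bound is already about half of the earlier approximation.

## 5 Conclusions

The worst-case normalization error of the complete path method has order $1/\sqrt{(1-c)nm}$, and a number of iterations independent of $c$ gives relative accuracy on all pages. In the range (6), the number of link queries needed by the best algorithm is asymptotically (5). Our proof does not give the leading constant for fixed $\varepsilon$, or for thresholds too large to satisfy (6).

## Appendix A: The proofs of Theorems 1 and 2

We use a standard Bernstein-type bound, proved here for completeness.

**Lemma 1.** *Let $B\ge1$. Let $S$ be a sum of independent non-negative integer random variables $X$, each satisfying $\mathbb P(X>l+1)\le(1-1/B)\,\mathbb P(X>l)$ for $l=0,1,\dots$. Put $\mu=\mathbb ES$. For $t>0$, with probability at least $1-2e^{-t}$,*
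$$-2\sqrt{B\mu t}\le S-\mu\le2\sqrt{B\mu t}+Bt .$$

**Proof.** Assume $\mu>0$. Summing the tail gives $\mathbb E(X-y)_+\le B\,\mathbb P(X>y)$ for $y\ge0$. Hence, for $k\ge2$,
$$\mathbb EX^k=k(k-1)\int_0^\infty y^{k-2}\,\mathbb E(X-y)_+\,dy\le kB\,\mathbb EX^{k-1},$$
so $\mathbb EX^k\le k!\,B^{k-1}\mathbb EX$. Since $\ln\mathbb Ee^{\theta(X-\mathbb EX)}\le\mathbb E(e^{\theta X}-1-\theta X)$, we obtain
$$\ln\mathbb Ee^{\theta(S-\mu)}\le\begin{cases}B\mu\theta^2/(1-B\theta),&0\le\theta<1/B,\\ B\mu\theta^2,&\theta\le0.\end{cases}$$
Put $s=\sqrt{Bt/\mu}$. Markov's inequality with $\theta=s/(B(1+s))$ bounds the upper tail by $e^{-t}$. With $\theta=-s/B$ it does the same for the lower tail. ∎

**Proof of Theorem 1.** (a) The number of transitions of a walk satisfies the hypothesis of Lemma 1 with $B=a$. The total number of transitions is $S=m(\bar W-n)$, with mean $\mu=m(\gamma^{-1}-n)$. Thus $\gamma\bar W-1=\gamma(S-\mu)/m$. Since $\gamma(1-\gamma n)\le1/(4n)$ and $\gamma\le1/n$, the lemma with $t=\ln(2/\beta)$ gives
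$$1-\rho\le\gamma\bar W\le1+\rho+\rho^2\le(1-\rho)^{-1}$$
with probability at least $1-\beta$. On this event $|(\gamma\bar W)^{-1}-1|\le\rho/(1-\rho)$. The claim follows from
$$\bar\pi_j/\pi_j=(\bar W_j/w_j)\,(\gamma\bar W)^{-1}.\tag{7}$$

(b) The number $X$ of visits of a walk to $j$ satisfies $\mathbb P(X>l+1)=q_j\mathbb P(X>l)$. Lemma 1 with $B=w_{jj}$ and $\mu=mw_j$ places $\bar W_j/w_j$ between $1-\rho_j$ and $1+\rho_j+\rho_j^2/4\le(1-\rho_j)^{-1}$.

(c) Put $\rho'=\varepsilon/(2(1+\varepsilon))$. Apply (b) with $\beta/n$, and use $h_j\ge1$. With probability at least $1-\beta$, all ratios $\bar W_j/w_j$ lie in $[1-\rho',(1-\rho')^{-1}]$. So does their convex combination $\gamma\bar W=\sum_j\pi_j\bar W_j/w_j$. Now use (7) and $(1-\rho')^2\ge1/(1+\varepsilon)$. ∎

**Proof of Theorem 2.** Let $X$ be the number of transitions of a walk from a non-dangling page $i$, and put $y_i=\mathbb EX$. Then $\mathbb P(X>0)=c$ and $c\le y_i\le ca$. Moreover,
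$$\mathbb EX(X-1)=2\sum_{l\ge1}\mathbb E(X-l)_+\le2a\sum_{l\ge1}\mathbb P(X>l)=2a(y_i-c).\tag{8}$$
Hence $\operatorname{Var}X\le g(y_i)$, where $g(y)=2a(y-c)+y-y^2$ is concave. If $y$ is the average of the $y_i$, then $\gamma^{-1}=n(1+\nu y)$. Jensen's inequality gives
$$nm\operatorname{Var}(\gamma\bar W)\le\frac{\nu g(y)}{(1+\nu y)^2}\le\sigma^2 .$$
On $[c,ca]$ we have $g(y)\le g(ca)=ca^2$ and $g(y)\le2ay$. These yield $\sigma^2\le\nu ca^2$ and $\sigma^2\le a/2$.

For the asymptotics, note that $\nu(y-c)/(1+\nu y)^2$ has maximum $1/(4(1+\nu c))$, attained at $y=2c+1/\nu$. This point stays bounded and lies in $[c,ca]$ for $c$ near $1$. Since $y-y^2\le1/4$, we get $\sigma^2=a/(2(1+\nu c))+O_\nu(1)$.

For sharpness, take $\lfloor(1-\nu)n\rfloor$ dangling pages and a directed cycle of $\lfloor\sqrt n\rfloor$ pages. Give each remaining page $\lfloor\sqrt n\rfloor$ links, of which a fraction $p_n\to p$ lead to the cycle and the others to dangling pages. For these remaining pages (8) is an equality, and $y_i\to c+pc^2a$. As $p$ ranges over $[0,1]$, this limit ranges over $[c,ca]$. Choose $p$ to attain the maximum defining $\sigma^2$.

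The walk lengths have bounded third moments, so Lyapunov's theorem gives $\sqrt{nm}(\gamma\bar W-1)\Rightarrow N(0,\sigma^2)$. Any of the remaining pages $j$ has no incoming links, so $\bar W_j=w_j=1$. Formula (7) completes the proof. ∎

## Appendix B: The upper bound in Theorem 3

Let $u\ge0$ be a column vector with $wu=1$. Put $f=Wu$ and $b=\max_if_i$. Then $f=u+cQf$ and $\sum_if_i=1$. With functions applied to vectors entrywise, define
$$v_i=\begin{cases}c^2\big[(Qf^2)_i-(Qf)_i^2\big],&i\text{ heavy},\\0,&i\text{ light},\end{cases}\qquad v=\sum_iw_iv_i .$$
We will use two choices of $u$. For $u=e_j/w_j$, where $e_j$ is the $j$-th unit vector, we have $b=1/h_j$. For $u=\gamma\mathbf 1$ we have $b\le a/n$.

**Lemma 2.** *We have $v\le c\,(b-b^2+\min\{b,1/D\})$. In particular, $v\le\min\{1,2b\}$.*

**Proof.** Put $\tau=\min\{b,1/D\}$ and
$$\phi(y)=\begin{cases}y^2,&0\le y\le\tau,\\(b+\tau)y-b\tau,&\tau\le y\le b.\end{cases}$$
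This function is convex and has Lipschitz constant $b+\tau$. It satisfies $\phi(y)\ge y^2$, $\phi(0)=0$ and $\phi(b)=b^2$. Set
$$\chi_i=c\,(Q\phi(f))_i-\phi\big(c(Qf)_i\big).$$
The rows of $cQ$ sum to at most one and $\phi(0)=0$, so Jensen's inequality gives $\chi_i\ge0$ for every $i$.

A heavy page $i$ links to more than $D$ distinct pages, and $\sum_yf_y=1$. Therefore $c(Qf)_i\le\tau$, and
$$\chi_i\ge c(Qf^2)_i-c^2(Qf)_i^2\ge v_i/c .$$
Using $c\,wQ=w-\mathbf 1^T$ and $cQf=f-u$, we conclude that
$$\frac vc\le\sum_iw_i\chi_i=\sum_iw_i\big[\phi(f_i)-\phi(f_i-u_i)\big]-\sum_i\phi(f_i)\le(b+\tau)\,wu-b^2 .$$
Since $wu=1$, this is the claim. ∎

We need Freedman's inequality [10], in the form given in [15, Theorem 1.1]. Let $(Z_l)$ be a martingale with $Z_0=0$ and increments bounded by $b$. Let $V_l$ be the sum of the conditional variances of its first $l$ increments. Then, for $y,V>0$,
$$\mathbb P(\exists\, l:\ Z_l\ge y,\ V_l\le V)\le\exp\Big(-\frac{y^2}{2V+2by/3}\Big).\tag{9}$$
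In particular, a binomial variable $X$ with mean $\mu$ satisfies
$$\mathbb P(|X-\mu|>z\mu)\le2\exp\Big(-\frac{z^2\mu}{2+2z/3}\Big).\tag{10}$$

Let Algorithm 3 run without stopping, and let $x^{(m)}$ be the value of $x$ at the end of iteration $m$.

**Lemma 3.** *For $m\ge1$ and $0<\eta\le1$, the event $E=\{x^{(m)}\le(1+\eta)mw\}$ has probability at least $1-ne^{-\eta^2m/7}$. For every $u$ as above and every $z>0$,*
$$\mathbb P\big(E,\ |x^{(m)}u-m|>zm+1\big)\le2\exp\Big(-\frac{mz^2}{2(1+\eta)v+2bz/3}\Big).$$

**Proof.** During the first $m$ iterations, consider
$$Z=xu+rf-(\text{number of iterations begun}).$$
Initially $Z=0$. Beginning an iteration leaves $Z$ unchanged, because $\sum_if_i=1$. So does a push at a light page, because $f=u+cQf$. A push at a heavy page $i$ along the random link $i\to y$ changes $Z$ by $c(f_y-(Qf)_i)$. Thus $Z$, indexed by pushes, is a martingale with increments bounded by $b$. The running sum of its conditional variances is $\sum_ix_iv_i$.

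Suppose that $E$ fails, and consider the first push after which some $x_j$ exceeds $(1+\eta)mw_j$. At that moment $x_i\le(1+\eta)mw_i+1\le3mw_i$ for all $i$. The martingale for $u=e_j/w_j$ then has $Z>\eta m$, and its variance sum is at most $3mv\le3m$. By (9), this has probability at most $e^{-\eta^2m/7}$ for each $j$. A union bound proves the first claim.

At the end of iteration $m$ we have $0\le rf<1$, so $|x^{(m)}u-m|\le|Z|+1$. On $E$ the variance sum is at most $(1+\eta)mv$. Applying (9) to $Z$ and $-Z$ proves the second claim. ∎

**Conventions for the proof of Theorem 3.** We fix a sufficiently small $\eta>0$ and then let $\varepsilon_0\to0$. The notation $o(\cdot)$ refers to this limit and is uniform over all graphs and all parameters satisfying (6). Constants in $O(\cdot)$ are absolute. By (6),
$$\varepsilon=o(1),\qquad H/n=o(1),\qquad a/n=o(1),\qquad\Lambda\to\infty .$$
Consequently $(n/H)e^{-(1+\eta)\Lambda}=\beta e^{-\eta\Lambda}=o(\beta)$.

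**Proof of the upper bound.** It is enough to achieve (4) with $(1+O(\eta))T^*$ queries.

*Case 1: $H\le1/\eta$.* Put $\psi=(H-1)/H^2$, so that $\psi\ge\eta/2$. Run Algorithm 3 with
$$D=\lceil2/\eta^2\rceil,\qquad T=\lceil(1+8\eta)T^*\rceil .$$
Then $1/D\le\eta\psi$ and $Dn=o(T^*)$, so the number of queries is as required.

Let $\theta=1/(\gamma an)\le1$. Take a page with $\pi_j\ge\delta$, and put $b=1/h_j$. We claim that $b-b^2\le\psi/\theta$. If $H\theta\le2$, then $\psi/\theta=(1-1/H)/(H\theta)\ge1/4$, which suffices. Otherwise $H=n\delta$, and (3) gives $h_j\ge n\pi_j\theta\ge H\theta>2$. Hence
$$b-b^2\le\frac1{H\theta}\Big(1-\frac1{H\theta}\Big)\le\frac\psi\theta .$$
By Lemma 2, the vector $u=e_j/w_j$ therefore has
$$v\le(1+\eta)\,c\psi/\theta .\tag{11}$$

Define $m_-=\lfloor(1-\eta\varepsilon)\gamma T\rfloor$ and $m_+=\lceil(1+\eta\varepsilon)\gamma T\rceil$. Both satisfy
$$m_\pm\ge(1+8\eta-o(1))\,\frac{2c\psi}{\theta}\,\frac{\Lambda}{\varepsilon^2},\qquad\text{where }\frac{2c\psi}\theta\ge c_0\eta .\tag{12}$$
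In particular, $1/m_\pm=o(\varepsilon)$. We apply Lemma 3 with $m=m_-$ and with $m=m_+$. By (12) and $H\le1/\eta$, the two events $E$ fail with probability $o(\beta)$.

First take $u=\gamma\mathbf 1$ and $z=\eta\varepsilon/2$. Here $v\le2b=o(1)$, so the bound in Lemma 3 is at most $2e^{-2\Lambda}=o(\beta)$. Outside these exceptional events,
$$x^{(m_-)}\mathbf 1\le T\le x^{(m_+)}\mathbf 1 .$$
The counters never decrease, and $x\mathbf 1$ is the number of pushes made. So the vector $x$ after exactly $T$ pushes satisfies $x^{(m_-)}\le x\le x^{(m_+)}$.

Next take $u=e_j/w_j$ for a page with $\pi_j\ge\delta$, and $z=(1-2\eta)\varepsilon$. By (11) and (12),
$$\frac{m_\pm z^2}{2(1+\eta)v+2bz/3}\ge(1-o(1))\frac{(1+8\eta)(1-2\eta)^2}{(1+\eta)^2}\,\Lambda\ge(1+\eta)\Lambda .$$
A union bound over at most $n$ pages costs $o(\beta)$. Thus, with probability $1-o(\beta)$, every such page satisfies
$$\frac{(1-z)m_--1}{\gamma T}\le\frac{x_j}{T\pi_j}\le\frac{(1+z)m_++1}{\gamma T}.$$
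Both ends differ from $1$ by at most $(1-\eta+o(1))\varepsilon$. This proves (4).

*Case 2: $H>1/\eta$.* Now $\delta=H/n$. Run Algorithm 2 with $N=\lceil2(1+2\eta)\Lambda/(\delta\varepsilon^2)\rceil$. By (10), a page with $\pi_j\ge\delta$ has relative error above $\varepsilon$ with probability at most $2e^{-(1+\eta)\Lambda}$. There are at most $n/H$ such pages, so the total failure probability is $o(\beta)$.

By Lemma 1 with $B=a$ and $t=2\Lambda$, the number of transitions is at most $(1+o(1))Nca\le(1+4\eta)T^*$, except with probability $o(\beta)$. Each transition needs at most one link query. Aborting the algorithm before it exceeds this budget gives (4). ∎

## Appendix C: The lower bound in Theorem 3

We hide the biases of many coins in a graph, so that a query reveals at most one toss. Degree-preserving exchanges of links are a standard device for such reductions; see, for example, [5]. We then show that adaptivity does not help in estimating the biases. This step follows the idea of Stein and Wald [14] and Wolfowitz [17] for sequential estimation of a normal mean.

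We keep the conventions of Appendix B, with $\eta$ small in terms of $\xi$ and $c_0$. Suppose that an algorithm achieves (4) with at most $T=\lfloor(1-\xi)T^*\rfloor$ queries.

**Step 1: the graphs.** Put
$$k=\Big\lfloor\frac{\eta^2n}H\Big\rfloor,\quad d=\lfloor\eta^4k\rfloor,\quad R=\Big\lfloor\frac{n-k-2}{k+d}\Big\rfloor,\quad L=Rd,\quad p=\frac{H-1}{caR}.$$
Then $k,d\to\infty$, $2d<k$, and
$$Rk=(1+O(\eta^2))\,n,\qquad R=(1+O(\eta^2))\frac H{\eta^2},\qquad \frac{\eta^2}3\le cap\le2\eta^2 .\tag{13}$$
In particular, $p\le2\eta^2/c_0\le\eta/4$.

The pages are of four kinds:

- $k$ *targets* $j\in\mathbb Z_k$, each with a loop as its only outgoing link;
- $Rk$ *core pages* $(g,y)$, where $1\le g\le R$ and $y\in\mathbb Z_k$;
- $L$ *feeders* $[g,s]$, where $1\le g\le R$ and $1\le s\le d$;
- at least two remaining pages, which form a directed cycle.

Each triple $(j,g,s)$ is a *switch* belonging to target $j$. It contributes two links:
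$$\begin{array}{lll}\text{off:}&(g,j+s)\to(g,j+2s),&[g,s]\to j;\\[2pt] \text{on:}&(g,j+s)\to j,&[g,s]\to(g,j+2s).\end{array}$$

The endpoints of any of these links determine its switch, so there are no parallel links. No degree depends on the states of the switches. Core pages have in- and out-degree $d$, and feeders have out-degree $k$ and no incoming links. We order the link lists according to a fixed order of the switches. Each query is then answered by revealing at most one switch, which is determined by the query.

Draw $p_1,\dots,p_k$ independently and uniformly from
$$J=[(1+\eta)p,\ (1+2\eta)p],$$
and let $\bar p$ be the midpoint of $J$. Given these values, turn each switch of target $j$ on with probability $p_j$, independently.

**Step 2: the PageRank of a target determines its bias.** Let $X_j$ be the number of switches of target $j$ that are on. Given $p_j$, it is binomial with parameters $L$ and $p_j$.

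For a core page $i=(g,y)$, let $U_i$ be the number of its incoming links that come from feeders. The $d$ switches concerned belong to the distinct targets $y-2s$. Hence $U_i$ is, unconditionally, binomial with parameters $d$ and $\bar p$.

By (13), $dp\ge\eta^8n/(4aH)$. So (6) gives
$$\zeta:=\sqrt{6\ln(n/\beta)/(dp)}=o(\varepsilon).$$
By (10) and a union bound, with probability $1-o(\beta)$ all $X_j/(Lp_j)$ and all $U_i/(d\bar p)$ lie in $[1-\zeta,1+\zeta]$. We work on this event for the rest of the step.

By (2), every feeder has $w$-value $1$, and a core page $i$ satisfies
$$w_i=1+\frac{cU_i}k+\frac cd\sum_{\text{core } i'\to i}w_{i'},$$
where the sum has $d-U_i$ terms. Put $G(U)=(1+cU/k)/(1-c+cU/d)$. At a core page where $w_i$ is largest, this equation gives $w_i\le G(U_i)$. At one where $w_i$ is smallest, it gives $w_i\ge G(U_i)$. Therefore every core page has
$$w_i=(1+O(\zeta))\,\bar w,\qquad\text{where }\bar w=G(d\bar p)=(1+O(\eta^2))\,a .$$

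There are no dangling pages, so $\gamma=(1-c)/n$. For a target $j$, equation (2) now gives
$$n\pi_j=(1-c)w_j=1+\frac{c(L-X_j)}k+\frac{cX_j}d(1+O(\zeta))\bar w=F(p_j)+o(\varepsilon H).\tag{14}$$
Here $F(z)=A_0+A_1z$ is the deterministic function with
$$A_0=1+\frac{cL}k=1+O(\eta^2H),\qquad A_1=cR\Big(\bar w-\frac dk\Big)=(1+O(\eta^2))\frac{H-1}p .$$

Since $H\ge2$, we have $(1+\eta/4)H\le F\le(1+3\eta)H$ on $J$. Hence every target has $\pi_j\ge H/n\ge\delta$. If the output satisfies the accuracy requirement in (4), then each $p_j$ lies in the interval
$$I_j=\{z\in\mathbb R:\ |F(z)-n\hat\pi_j|\le(1+4\eta)\varepsilon H\}.$$
These intervals have the common length
$$\Delta=2(1+O(\eta))\,\varepsilon p\,\frac H{H-1}.\tag{15}$$
Writing $\mathcal S=\{p_j\in I_j\text{ for all }j\}$, we have shown that
$$\mathbb P(\mathcal S^c)\le\beta+o(\beta).\tag{16}$$

**Step 3: many coins are seen only a limited number of times.** Revealing a new switch of target $j$ is a fresh toss of a coin with bias $p_j$. We may therefore generate the revealed states from $k$ infinite sequences of tosses, without changing their joint law with the biases. The *transcript* consists of the algorithm's random seed and the revealed states. It determines the intervals $I_j$.

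Put $t=\lceil(1+\eta)T/k\rceil$. By (5) and (13),
$$tp=2(1-\xi)(1+O(\eta))\Big(\frac{H-1}H\Big)^2\frac\Lambda{\varepsilon^2}\to\infty .\tag{17}$$
Let $N_j$ be the number of revealed tosses of coin $j$, and $S_j$ the number of heads among them. Call $j$ *good* if

1. $N_j\le t$;
2. $S_j\le(1+3\eta)tp$;
3. $I_j$, extended by $\eta\Delta/2$ at both ends, lies in $J$.

Let $\mathcal G$ be the event that at least $\eta k/4$ coins are good. This event is determined by the transcript.

Since $\sum_jN_j\le T$, at least $\eta k/2$ coins satisfy condition 1. On $\mathcal S$, such a coin is good unless its first $t$ tosses contain more than $(1+3\eta)tp$ heads, or $p_j$ is within $2\Delta$ of an endpoint of $J$. For each coin, the first exception has probability at most $2/(\eta^2tp)=o(1)$ by Chebyshev's inequality. The second has probability at most $4\Delta/(\eta p)=o(1)$.

By Markov's inequality, at most $\eta k/4$ of all $k$ coins are exceptional, with probability $1-o(1)$. Together with (16), this gives
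$$\mathbb P(\mathcal S\cap\mathcal G)\ge(1-\beta_0)/2 .\tag{18}$$

**Step 4: the posterior distribution is too wide.** Given the transcript, the $p_j$ are independent. The density of $p_j$ on $J$ is proportional to $e^{\ell_j}$, where
$$\ell_j(z)=S_j\ln z+(N_j-S_j)\ln(1-z).$$
For a good coin, throughout $J$,
$$-\ell_j''\le(1+3\eta)\frac tp+4t\le M:=(1+4\eta)\frac tp .$$
Put $K=M(1+\eta)^2\Delta^2/8$. By (15) and (17),
$$K=(1-\xi)(1+O(\eta))\Lambda\le(1-\xi/2)\Lambda .$$

Write $I_j=[\alpha,\alpha+\Delta]$. The function $\ell_j(z)+Mz^2/2$ is convex on $J$. Hence, for $z\in I_j$ and $0<y<\eta\Delta/2$,
$$\ell_j(z)\le\max\{\ell_j(\alpha-y),\ \ell_j(\alpha+\Delta+y)\}+K .$$
Exponentiating and integrating over $y$ gives
$$\int_{J\setminus I_j}e^{\ell_j}\ \ge\ \frac{\eta\Delta}2\,e^{-K}\max_{I_j}e^{\ell_j}\ \ge\ \frac\eta2\,e^{-K}\int_{I_j}e^{\ell_j}.$$
Thus a good coin has $p_j\in I_j$ with conditional probability at most $(1+\eta e^{-K}/2)^{-1}$.

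By independence, for a transcript in $\mathcal G$ the conditional probability of $\mathcal S$ is at most $(1+\omega)^{-1}$, where $\omega=\eta^2ke^{-K}/8$. The conditional probability of $\mathcal S^c$ is then at least $\omega$ times that of $\mathcal S$. Averaging over $\mathcal G$, and using (18) and $k\ge\eta^2\beta e^\Lambda/2$, we obtain
$$\mathbb P(\mathcal S^c)\ge\omega\,\mathbb P(\mathcal S\cap\mathcal G)\ge\frac{\eta^4(1-\beta_0)}{32}\,e^{\xi\Lambda/2}\,\beta .$$
Since $\Lambda\to\infty$, this contradicts (16) and proves the lower bound.

Finally, let $\delta=0$. Replace the loop at each target by a link to the cycle of remaining pages, so that the graph has no loops. Then (14) holds with $an\pi_j=w_j$ in place of $n\pi_j=(1-c)w_j$. The proof goes through with $an\hat\pi_j$ in the definition of $I_j$. ∎
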